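# Sharp Frame-Potential Ratios of Discrete and Continuous Greedy for Tensor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame-potential (FP) sampling methods are usually analyzed through the amount of FP that they remove. By that measure, continuous greedy has a guarantee at least as good as that of discrete greedy deletion. We compare the two methods by the FP that they retain, which is the design objective. For one mode with $N$ unit-norm rows, the worst-case approximation ratio of greedy deletion is $(\frac12+o(1))\sqrt{\ln N}$. Its earlier guarantee, with $L$ retained rows, was at least of order $(N/L)^2$. The upper bound follows from an energy inequality for a rescaled Gram matrix along the deletion path. The matching lower bound holds for every tie-breaking rule. Continuous greedy with exact directions has worst-case ratio $N^{2/3-o(1)}$ for all step sizes, even after pipage rounding and path-guided exchange. This is also the exponent of a single Shapley-value ranking. For tensors of fixed order $R$, greedy deletion in each mode followed by an optimal budget allocation has worst-case ratio $(2^{-R}+o(1))(\ln N)^{R/2}$.

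## 1 Introduction

A Kronecker-structured sampler observes a tensor on a Cartesian product of index sets, one for each mode. Designing the sampler amounts to choosing rows from the known factor matrices. The frame potential is a convenient criterion for this choice: it penalizes correlated rows, and it is a product of modal terms [1, 2].

Greedy-FP [2], which extends the deletion rule of FrameSense [1], starts from all rows and repeatedly discards the most expensive one. Fast Frank–Wolfe (FFW) [3] ranks the rows once. Spectral-residual continuous greedy (SR-CG), due to Li, Xu and Xie [4], follows a fractional path, rounds it, and finishes with path-guided exchange (PGX). On tensors, Greedy-FP is guaranteed half of the optimal FP *reduction*, and the guarantee of SR-CG approaches $1-1/e$.

The experiments in [4] do not follow this order. In the scaling study, the rounded continuous path retains between $1.175$ and $1.489$ times the FP of Greedy-FP, and the gap is largest at the largest size. On the generic benchmark, SR-CG overtakes Greedy-FP only after PGX. This raises a question that reduction guarantees cannot answer. *Is discrete deletion intrinsically better than the continuous path when the retained FP is compared with its optimum, and by how much?*

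We answer this question in the worst case for unit-norm rows, the normalization recommended in [1] and used in all experiments of [4]. There are four contributions.

1. We prove an energy inequality for the deletion path and deduce that one-mode Greedy-FP has ratio at most $\frac12\sqrt{\ln N}+O((\ln N)^{1/4})$, for every dimension and budget.
2. We construct instances showing that both the growth rate and the constant $\frac12$ are sharp.
3. We show that SR-CG with exact directions has worst-case ratio $N^{2/3-o(1)}$, whatever its step sizes and rounding order.
4. We extend the bounds to tensors. A dynamic program over the modal deletion paths preserves the polylogarithmic guarantee when the modal cardinalities are free.

### 1.1 Related work

Let $F^*$ be the optimal FP and $F(\mathcal N)$ the FP of all rows. For $N$ unit-norm rows in $\mathbb R^K$, Ranieri, Chebira and Vetterli [1, Theorem 2] bound the ratio of FrameSense by $1+(KF(\mathcal N)/L^2-1)/e$. Since $F(\mathcal N)\ge N^2/K$, this bound is never below $(N/L)^2/e$. The tensor bounds in [2, Theorem 3] and [4] are also affine in $F(\mathcal N)$. The one-mode bound for FFW [3, Theorem 3] assumes a sign condition and is at least $N/L$. All of these bounds are converted from reduction guarantees, such as that of continuous greedy [5].

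General analyses of greedy deletion depend on a steepness or curvature parameter [6, 7]. Such parameters degenerate for FP, because the marginal of a unit-norm row can vary between $1$ and $2N-1$. The closest result in spirit is that of Chrobak, Kenyon and Young [8], who place reverse greedy for metric $k$-median between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Our lower bound shares their idea of forcing deletions through successive layers, although the geometry and the rate differ.

Three standard tools enter the proofs: the averaging argument for greedy peeling (see, for example, [9]), the exponential reproducing kernel of a first-order Sobolev space, and Carathéodory's theorem for completely positive matrices [10].

## 2 Problem formulation

Matrix inner products and norms are Frobenius. We write $[m]=\{1,\ldots,m\}$.

### 2.1 Frame-potential sampling

Mode $r\in[R]$ has a factor $\mathbf U_r\in\mathbb R^{N_r\times K_r}$ of full column rank, with rows $\boldsymbol u_i^{(r)}$. The design problem of [2, 4] is

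$$
\min_{\mathcal L_1,\ldots,\mathcal L_R}\ \prod_{r=1}^R F_r(\mathcal L_r)
\quad\text{s.t.}\quad \sum_r|\mathcal L_r|=L,\quad |\mathcal L_r|\ge\kappa_r\ge K_r, \tag{1}
$$

where $F_r(\mathcal S)=\sum_{i,j\in\mathcal S}\langle\boldsymbol u_i^{(r)},\boldsymbol u_j^{(r)}\rangle^2$.

Until Section 5 we take $R=1$ and drop the mode index. Put

$$
\mathbf V_i=\boldsymbol u_i\boldsymbol u_i^\top,\qquad
w_{ij}=\langle\mathbf V_i,\mathbf V_j\rangle\ge0,\qquad
a_i=w_{ii},\qquad
\mathbf G(\mathcal S)=\sum_{i\in\mathcal S}\mathbf V_i .
$$

Then $F(\mathcal S)=\|\mathbf G(\mathcal S)\|^2$. Every set of $L$ unit-norm rows satisfies $\max\{L,L^2/K\}\le F(\mathcal S)\le L^2$.

### 2.2 Discrete and continuous greedy

Greedy-FP starts from all rows. At each step it makes a feasible deletion that lowers the objective most, and it stops when $L$ rows remain. For unit-norm rows and current set $\mathcal S$, it deletes a row maximizing $\langle\mathbf V_i,\mathbf G(\mathcal S)\rangle$. Let $\rho(N)$ be the supremum of its ratio $F(\text{output})/F^*$ over one-mode instances of (1) with at most $N$ unit-norm rows and over all tie-breaking choices.

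We describe SR-CG for unit-norm rows in terms of a fractional retention vector $\boldsymbol y$. Define the *load* of row $i$ and the multilinear extension of $F$ by

$$
\Lambda_i(\boldsymbol y)=\sum_{j\ne i}w_{ij}y_j,\qquad
H(\boldsymbol y)=\sum_i y_i\bigl(1+\Lambda_i(\boldsymbol y)\bigr).
$$

Thus $\partial_iH=1+2\Lambda_i$. *Exact-direction SR-CG* is the algorithm of [4] with certification threshold $\tau_0=1$. We allow it arbitrary step lengths. It has three stages.

1. **Path.** Start at $\boldsymbol y_0=\boldsymbol 1$. At step $t$, choose a set $\mathcal A_t$ of $L$ rows with smallest loads $\Lambda_i(\boldsymbol y_t)$, and lower all other coordinates by $\delta_t>0$. The step lengths sum to one, so the path ends at $\boldsymbol y_{\rm end}=\sum_t\delta_t\boldsymbol 1_{\mathcal A_t}$.
2. **Rounding.** Pipage rounding changes only fractional coordinates and returns a design with FP at most $H(\boldsymbol y_{\rm end})$.
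3. **PGX.** Make FP-decreasing swaps. The incoming row must be among the $2L$ currently removed rows with lexicographically smallest $(1-y_{{\rm end},i},\phi_i)$. Here $\phi_i=\sum_jw_{ij}/F(\mathcal N)$ is the Shapley value of row $i$.

A path with one step of length one retains the $L$ rows of smallest Shapley value. This is FFW.

## 3 Energy analysis of the deletion path

In this section we assume only that $\|\boldsymbol u_i\|\le1$ for all $i$.

A row of an optimal design is deleted only if it correlates strongly with the current Gram matrix. To delete many nearly orthogonal optimal rows, that matrix must therefore change direction many times. We show that a rescaled Gram matrix moves with bounded energy over a time interval of length $\ln N$. It can then travel only $O(\sqrt{\ln N})$ times its size.

### 3.1 Deletion scores

Run Greedy-FP until no row remains. Label the rows in reverse order of deletion, so that the retained set of size $m$ is $[m]$. Define

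$$
\theta_i=\frac{a_i}2+\sum_{j<i}w_{ij},\qquad f_m=F([m])=2\sum_{i\le m}\theta_i .
$$

The greedy rule says that

$$
\theta_i+\sum_{i<j\le m}w_{ij}\le\theta_m\qquad(i\le m), \tag{2}
$$

because the left side equals $\frac12\bigl(F([m])-F([m]\setminus\{i\})\bigr)$. In particular, $\theta_1\le\cdots\le\theta_N\le N$.

**Lemma 1 (Growth of the deletion scores).** *Suppose that $f_L\ge2L$. Then $\theta_L\ge1$ and*

$$
\sum_{m>L}(\theta_L/\theta_m)^2\le3L. \tag{3}
$$

*Moreover, for every $i>L$ and $p>0$,*

$$
p\sum_{j>i}w_{ij}(\theta_i/\theta_j)^{p+1}\le\theta_i. \tag{4}
$$

*Proof.* Monotonicity gives $\theta_L\ge f_L/(2L)\ge1$. Summing (2) over $i\le m$ gives $m\theta_m\ge f_m-m/2$. With $b_m=f_m-m$, it follows that

$$
b_m-b_{m-1}=2\theta_m-1\ge 2b_m/m .
$$

Hence $b_m/(m(m-1))$ is nondecreasing for $m\ge2$. If $N\ge2L$, then $b_{2L}\ge f_L+2L\theta_L-2L\ge2L\theta_L$. For $m\ge2L$ we obtain

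$$
\theta_m\ge\frac{b_m}{m}\ge\frac{m-1}{2L-1}\,\theta_L\ge\frac m{2L}\,\theta_L .
$$

The sum in (3) is therefore at most $L+\sum_{m>2L}4L^2/m^2\le3L$.

For (4), put $v_j=\theta_i+\sum_{i<k\le j}w_{ik}$. By (2), $v_j\le\theta_j$, so $w_{ij}\theta_j^{-p-1}\le\int_{v_{j-1}}^{v_j}v^{-p-1}dv$. These integrals sum to at most $\theta_i^{-p}/p$. ∎

### 3.2 The rescaled Gram path

Assume $f_L\ge2L$. Give row $i$ the time $s_i=\ln(\theta_i/\theta_L)$ if $i>L$, and $s_i=0$ otherwise. These times are nondecreasing and lie in $[0,T]$, where $T=\ln N$. For a parameter $p>1$ and $s\ge0$, define

$$
\varphi_i(s)=\min\bigl\{e^{-s},\,e^{ps-(p+1)s_i}\bigr\},\qquad
\mathbf P(s)=\sum_i\varphi_i(s)\mathbf V_i .
$$

We have $\dot\varphi_i=p\varphi_i$ before $s_i$ and $\varphi_i=e^{-s}$ from $s_i$ onward. Thus $\mathbf P(s)$ is a smoothed version of $e^{-s}\mathbf G(\{i:s_i\le s\})$. Every deleted row correlates with the path at its own time:

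$$
\langle\mathbf V_j,\mathbf P(s_j)\rangle\ge e^{-s_j}\sum_{i\le j}w_{ij}\ge\theta_L\qquad(j>L). \tag{5}
$$

**Lemma 2 (Energy inequality).** *Let $c=(p+1)/(p-1)$. For every $s\ge0$,*

$$
\|\mathbf P(s)\|^2+2\int_0^s\|\dot{\mathbf P}(t)\|^2dt\le c^2f_L+3cpL. \tag{6}
$$

*Proof.* Fix $s$. The left side equals $\sum_{i,j}w_{ij}k_{ij}$, where

$$
k_{ij}=\varphi_i(s)\varphi_j(s)+2\int_0^s\dot\varphi_i\dot\varphi_j\,dt .
$$

Put $t_i=\min\{s,s_i\}$. Fix $i\le j$ and write $\Pi=\varphi_i\varphi_j$. On the intervals $(0,t_i)$, $(t_i,t_j)$ and $(t_j,s)$, the function $2\dot\varphi_i\dot\varphi_j$ equals $p\dot\Pi$, $-\frac{2p}{p-1}\dot\Pi$ and $-\dot\Pi$, respectively. Integration gives

$$
k_{ij}=c\bigl(p\,\Pi(t_i)-\Pi(t_j)\bigr)-p\,\Pi(0). \tag{7}
$$

Define

$$
\mu_i=e^{-t_i}\varphi_i(t_i)=e^{(p-1)t_i-(p+1)s_i}\le e^{-2s_i},\qquad
r_{ij}=e^{-(p+1)(s_j-s_i)} .
$$

We claim that

$$
p\,\Pi(t_i)-\Pi(t_j)\le p\mu_ir_{ij}-\mu_j. \tag{8}
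$$

If $s_i\le s$, then $\Pi(t_i)=\mu_ir_{ij}$ and $\Pi(t_j)=\mu_j$, so equality holds. If $s_i>s$, then $t_i=t_j=s$ and $\mu_ir_{ij}=\mu_j$. In that case (8) follows from $\Pi(s)\le e^{-s}\varphi_j(s)=\mu_j$.

Insert (8) into (7), multiply by $w_{ij}\ge0$, and sum, counting each pair $i<j$ twice. Since $\sum_{j<i}w_{ij}=\theta_i-a_i/2$, the left side of (6) is at most

$$
c\sum_i\mu_i\Bigl[pa_i+2p\sum_{j>i}w_{ij}r_{ij}-2\theta_i\Bigr]-p\|\mathbf P(0)\|^2. \tag{9}
$$

For $i>L$, the bracket is at most $p$ by (4). By (3), these rows contribute at most $3cpL$.

For $i\le L$, we have $\mu_i=1$ and $r_{ij}=\varphi_j(0)$. With $\mathbf G=\mathbf G([L])$, the brackets of these rows sum to

$$
pf_L+2p\langle\mathbf G,\mathbf P(0)-\mathbf G\rangle-f_L
=2p\langle\mathbf G,\mathbf P(0)\rangle-(p+1)f_L .
$$

Completing the square gives $2c\langle\mathbf G,\mathbf P(0)\rangle-\|\mathbf P(0)\|^2\le c^2f_L$. The remaining part of (9) is therefore at most $pc^2f_L-c(p+1)f_L=c^2f_L$. ∎

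### 3.3 Charging deleted rows to the path

The next lemma limits the total correlation of a set of rows with a path of bounded energy, even when each row is tested at a different time.

**Lemma 3 (Path correlation bound).** *Suppose that the left side of (6) is at most $Q$ for all $s\in[0,T]$. Then every set $\mathcal A$ of rows satisfies*

$$
\sum_{i\in\mathcal A}\langle\mathbf V_i,\mathbf P(s_i)\rangle\le\sqrt{A\,Q\,F(\mathcal A)},
\qquad A=\frac{1+\sqrt{1+T}}2 .
$$

*Proof.* Let $\lambda(s)=2\sqrt{1+T-s}$. On Lipschitz matrix-valued paths, define the inner product

$$
[\mathbf X,\mathbf Y]=\frac12\left(\langle\mathbf X(0),\mathbf Y(0)\rangle+\langle\mathbf X(T),\mathbf Y(T)\rangle
+\int_0^T\Bigl(\frac{\langle\mathbf X,\mathbf Y\rangle}{\lambda}+\lambda\langle\dot{\mathbf X},\dot{\mathbf Y}\rangle\Bigr)ds\right).
$$

Let $\chi_t(s)=\exp(-|\int_t^s1/\lambda|)$. Then $\lambda\dot\chi_t=\chi_t$ before $t$ and $\lambda\dot\chi_t=-\chi_t$ after $t$. For a fixed matrix $\mathbf V$, the integrand in $[\chi_t\mathbf V,\mathbf X]$ is thus the derivative of $\chi_t\langle\mathbf V,\mathbf X\rangle$ before $t$ and its negative after $t$. Hence $[\chi_t\mathbf V,\mathbf X]=\langle\mathbf V,\mathbf X(t)\rangle$.

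Put $\mathbf Y=\sum_{i\in\mathcal A}\chi_{s_i}\mathbf V_i$. The sum to be bounded is $[\mathbf Y,\mathbf P]$, and

$$
[\mathbf Y,\mathbf Y]=\sum_{i,j\in\mathcal A}w_{ij}\chi_{s_j}(s_i)\le F(\mathcal A).
$$

Write $E(s)=\int_0^s\|\dot{\mathbf P}\|^2$, so that $\|\mathbf P\|^2\le Q-2E$. Since $\dot\lambda=-2/\lambda$ and $\lambda(T)=2$, integration by parts gives $\int_0^T\lambda\dot E=2E(T)+\int_0^T2E/\lambda$. Consequently,

$$
2[\mathbf P,\mathbf P]\le2Q-2E(T)+\int_0^T\frac{Q-2E}\lambda+\int_0^T\lambda\dot E
=2Q+Q\int_0^T\frac1\lambda=2AQ .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 3.4 Guarantee for the retained FP

**Theorem 1 (Greedy deletion guarantee).** *Suppose that all $N$ rows have norm at most one, and put $\Gamma_N=(3+\sqrt{1+\ln N})/2$. For every budget $L$ and every tie-breaking rule, the output $\mathcal S$ of Greedy-FP satisfies*

$$
\sqrt{F(\mathcal S)}\le\sqrt{\Gamma_NF^*}+4\sqrt L. \tag{10}
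$$

*For unit-norm rows and $K\le L$, it follows that*

$$
\frac{F(\mathcal S)}{F^*}\le\Bigl(\sqrt{\Gamma_N}+4\sqrt{K/L}\Bigr)^2
\le\tfrac12\sqrt{\ln N}+O\bigl((\ln N)^{1/4}\bigr). \tag{11}
$$

*Proof.* Write $\mathcal S=[L]$ and $f=f_L$. If $f<2L$, then (10) is immediate. Otherwise put $\varepsilon=\sqrt{L/f}$ and $p=1+1/\varepsilon$. Then $c=1+2\varepsilon$, and the right side of (6) is at most $c^2f(1+3\varepsilon)\le c^4f$.

Let $\mathcal O$ be optimal, and let $n=|\mathcal O\setminus\mathcal S|=|\mathcal S\setminus\mathcal O|$. By (5) and Lemmas 2 and 3,

$$
n\theta_L\le c^2\sqrt{A\,f\,F(\mathcal O\setminus\mathcal S)} .
$$

By (2), each $i\in\mathcal S$ satisfies $\langle\mathbf V_i,\mathbf G(\mathcal S)\rangle\le\theta_L+\frac12$. Use this on $\mathcal S\setminus\mathcal O$ and use Cauchy–Schwarz on $\mathcal S\cap\mathcal O$. This gives

$$
f-\frac L2\le n\theta_L+\sqrt{f\,F(\mathcal O\cap\mathcal S)}\le c^2\sqrt{(1+A)fF^*}.
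$$

The last step uses Cauchy–Schwarz again, together with $F(\mathcal O\cap\mathcal S)+F(\mathcal O\setminus\mathcal S)\le F^*$.

We have $1+A=\Gamma_N$ and $(1-4\varepsilon)c^2=1-12\varepsilon^2-16\varepsilon^3\le1-\varepsilon^2/2$. Hence $(1-4\varepsilon)\sqrt f\le\sqrt{\Gamma_NF^*}$, which is (10). For unit-norm rows, $F^*\ge L^2/K$ gives (11). ∎

The proof of (10) uses only that $(w_{ij})$ is positive semidefinite and entrywise nonnegative, with diagonal at most one. It therefore covers greedy deletion for any such kernel, including Gaussian kernels. The asymptotic bound in (11) also persists when the ratio of the largest to the smallest row norm is bounded.

Some control on the norms is necessary for a multiplicative bound of this size. For $n\ge2$, take the $n^2$ rows $n^{-1/2}\boldsymbol e_0+\sqrt{1-1/n}\,\boldsymbol e_i$ with $i\in[n^2]$, one row $\sqrt{2/n}\,\boldsymbol e_0$, and $n^2$ zero rows. Let $L=K=n^2+1$. The row $\sqrt{2/n}\,\boldsymbol e_0$ has marginal greater than $4$, while the others have marginal at most $3+2/n^2$. It is deleted first, so the output has FP at least $1$. The optimum is at most $4/n^2=8/(N-1)$.

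## 4 Worst-case ratios

We first show that Theorem 1 is asymptotically exact, and then determine the exponent for continuous greedy.

### 4.1 A slowly moving profile

We construct the lower bound with nonnegative functions in $L^2(\mathbb R)$ and then convert the functions into rows. A wide exponential profile moves slowly along the line. As it passes, it triggers the deletion of narrow, mutually orthogonal targets.

Fix $h\in(0,1]$ and let $J\to\infty$. In Sections 4.1 and 4.2, asymptotic estimates may depend on $h$ but are uniform in the index $k\in\mathcal I=\{\lceil\sqrt J\rceil,\ldots,J\}$. Put

$$
\gamma=\frac h{(1+h)^2},\qquad x_k=\sqrt{\gamma k},\qquad \sigma_k=x_{k+1}-x_k,\qquad \beta_k=k^{-1/4}.
$$

The gaps $\sigma_k$ are decreasing and are $o(1)$. Define the *level* and *target* functions

$$
g_k(x)=\beta_ke^{-|x-x_k|},\qquad
d_k(x)=\frac{(1+h)\beta_k}{\sigma_k}\,\mathbf 1_{[x_k,x_{k+1})}(x).
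$$

With $\zeta(t)=(1+|t|)e^{-|t|}$, direct integration gives

$$
\langle g_k,g_l\rangle=\beta_k\beta_l\,\zeta(x_l-x_k),\qquad
\|d_k\|^2=(2+o(1))\frac{(1+h)^3}{\sqrt h}. \tag{12}
$$

The level multiplicities are $n_J=1$ and $n_k=\lceil(1+h)n_{k+1}\rceil$. Thus $n_k\le2n_{k+1}$ and $\sum_{l\ge k}n_l=O(n_k)$. Also $n_k+1/h\le(1+h)(n_{k+1}+1/h)$, so $n_k=O((1+h)^J)$. Let $z_k=\sum_{l=k}^Jn_lg_l$, with $z_{J+1}=0$.

**Lemma 4 (Strict deletion margins).** *For all large $J$ and all $k\in\mathcal I$,*

$$
\langle d_k-g_k,\,z_k\rangle\ge n_kJ^{-2}, \tag{13}
$$

$$
\langle g_k-g_j,\,\alpha g_k+z_{k+1}\rangle\ge n_kJ^{-2}\qquad(k<j\le J,\ \alpha\ge0). \tag{14}
$$

*Proof.* Let $W_k=\sum_{l\ge k}n_l\beta_l$. Then $W_{k+1}\le W_k/(1+h)$, and therefore

$$
D_k:=\sum_{l>k}n_l\beta_l(x_l-x_k)=\sum_{j\ge k}\sigma_jW_{j+1}\le\frac{1+h}h\,\sigma_kW_{k+1}. \tag{15}
$$

On the support of $d_k$, the inequality $e^{-t}\ge1-t$ gives $z_k\ge(1-\sigma_k)W_k-D_k=(1-o(1))W_k$. Also $\langle g_k,z_k\rangle\le\beta_kW_k$. The left side of (13) is thus at least $(h-o(1))\beta_kW_k\ge(h-o(1))n_kJ^{-1/2}$. This proves (13).

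For $k<J$, let $\lambda_k=\ln(\beta_k/\beta_{k+1})\ge1/(4J)$. By Cauchy–Schwarz,

$$
\sigma_k^2=\Bigl(\int_k^{k+1}\frac{\sqrt\gamma}{2\sqrt t}\,dt\Bigr)^2\le\gamma\lambda_k .
$$

Together with (15), this gives $\sigma_kD_k\le\lambda_kW_{k+1}/(1+h)$. For $t\ge0$ we have $\zeta(t)\ge1-t$ and $|\zeta'(t)|\le t$. Since $\beta_k-\beta_{k+1}\ge\lambda_k\beta_{k+1}$, we obtain

$$
\begin{aligned}
\langle g_k-g_{k+1},z_{k+1}\rangle
&\ge\beta_{k+1}\bigl(\lambda_k(W_{k+1}-D_k)-\sigma_kD_k\bigr)\\
&\ge\Bigl(\frac h{1+h}-o(1)\Bigr)\lambda_k\beta_{k+1}W_{k+1}\ \ge\ n_kJ^{-2}.
\end{aligned}
$$

The last step uses $\beta_{k+1}W_{k+1}\ge n_k/(2\sqrt J)$.

Finally, $\langle g_i-g_{i+1},g_l\rangle\ge0$ for $l\le i$, because $\beta_i$ decreases in $i$ and $\zeta$ decreases on $[0,\infty)$. For $k\le i<J$ it follows that

$$
\langle g_i-g_{i+1},\alpha g_k+z_{k+1}\rangle\ge\langle g_i-g_{i+1},z_{i+1}\rangle\ge n_iJ^{-2}.
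$$

Summing over $k\le i<j$ proves (14). ∎

### 4.2 The exact asymptotic ratio of Greedy-FP

**Theorem 2 (Sharp ratio of greedy deletion).** *As $N\to\infty$,*

$$
\rho(N)=\Bigl(\frac12+o(1)\Bigr)\sqrt{\ln N}.
$$

*The lower bound holds for every tie-breaking rule.*

*Proof.* Theorem 1 gives the upper bound. We prove the lower bound in four steps.

*Step 1: from functions to unit-norm rows.* Call the functions $g_k,d_k$ with $k\in\mathcal I$ the *types*. Their Gram matrix is an integral of matrices $\boldsymbol v\boldsymbol v^\top$ with $\boldsymbol v\ge0$. The convex cone generated by such matrices is closed, since its trace-one section is compact. By Carathéodory's theorem, the Gram matrix is a sum of $K_0\le3J^2$ nonzero matrices of this form. Hence the types $\psi$ have nonnegative representatives $\boldsymbol\xi_\psi\in\mathbb R^{K_0}$ with the same inner products, and no coordinate vanishes for all types.

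By (12), $\|\boldsymbol\xi_\psi\|_1=O(J)$. Choose a power of two $K$ with $J^8\le K<2J^8$. Extend $J^{-2}\boldsymbol\xi_\psi$ to a probability vector $\boldsymbol\pi_\psi\in\mathbb R^K$ by appending $K-K_0$ equal positive entries. Then

$$
\langle\boldsymbol\pi_\psi,\boldsymbol\pi_{\psi'}\rangle=J^{-4}\langle\psi,\psi'\rangle+O(J^{-8}), \tag{16}
$$

with a nonnegative error term.

A *block* of type $\psi$ consists of the $K$ vectors $\operatorname{diag}(\boldsymbol\pi_\psi)^{1/2}\boldsymbol b$, where $\boldsymbol b$ runs over the columns of a $K\times K$ Hadamard matrix. Each vector has unit norm, and its matrix $\mathbf V_i$ has diagonal $\boldsymbol\pi_\psi$. The Gram matrix $\mathbf G$ of a complete block is $K\operatorname{diag}(\boldsymbol\pi_\psi)$.

Set $L=K|\mathcal I|$ and $M=LJ^{14}$. The instance contains one block of each target type $d_k$, which gives $L$ target rows in total. It also contains $Mn_k/K$ blocks of each type $g_k$. We call these $Mn_k$ rows *level $k$*. The factor has full column rank, and $K\le L$.

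*Step 2: control of incomplete blocks.* Consider a state in which the levels before $k$ are gone, the levels after $k$ are intact, and $\alpha M>0$ rows of level $k$ remain. Any subset of the targets may remain. Let $\mathbf B$ be the off-diagonal part of $\sum_i\mathbf V_i$, summed over the remaining rows of level $k$. By (16), a row $i$ of type $\psi$ has score

$$
\langle\mathbf V_i,\mathbf G(\mathcal S)\rangle
=MJ^{-4}\langle\psi,\alpha g_k+z_{k+1}\rangle+O(Mn_kJ^{-8})+\langle\mathbf V_i,\mathbf B\rangle+\nu_i. \tag{17}
$$

Here $\nu_i\in[0,L]$ is the contribution of the remaining targets. The first two terms are identical for rows of the same type.

Over the remaining rows of level $k$, the values $\langle\mathbf V_i,\mathbf B\rangle$ sum to $\|\mathbf B\|^2\ge0$. If Greedy-FP deletes such a row $i$, then $i$ has the largest score in its level, and so $\langle\mathbf V_i,\mathbf B\rangle\ge-L$. This deletion increases $\|\mathbf B\|^2$ by at most $2L+1$.

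When level $k$ is intact, $\mathbf B=0$, and deleting a target does not change $\mathbf B$. As long as the later levels remain intact, we therefore have

$$
\|\mathbf B\|\le\sqrt{3LMn_k}=O(Mn_kJ^{-7}).
$$

The last three terms of (17) are then $O(Mn_kJ^{-7})$. The margins that Lemma 4 provides in the first term are at least $Mn_kJ^{-6}$, so they dominate for large $J$.

*Step 3: the deletion order.* By (14) and induction on the deletions, no row of a later level is deleted while level $k$ is nonempty. The first deletion from level $k$ occurs when $\alpha=n_k$. By (13), no target of type $d_k$ can remain at that moment.

Level $J$ has $M>L$ rows, so the algorithm must delete some of them. By then every target and every earlier level is gone. The output consists of $L$ rows of type $g_J$.

*Step 4: the ratio.* The diagonal of the output's Gram matrix is $L\boldsymbol\pi_{g_J}$. Its FP is therefore at least $L^2J^{-9/2}$. The targets form a feasible design. Since the functions $d_k$ have disjoint supports, (12) and (16) give

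$$
F^*\le K^2\Bigl\|\sum_k\boldsymbol\pi_{d_k}\Bigr\|^2=(2+o(1))\,K^2|\mathcal I|\,J^{-4}\,\frac{(1+h)^3}{\sqrt h}.
$$

The ratio is at least $\sqrt{hJ}\big/\bigl((2+o(1))(1+h)^3\bigr)$.

The instance has at most $J^{O(1)}(1+h)^J\le e^{hJ}$ rows for large $J$. Taking $J=\lfloor(\ln N)/h\rfloor$ gives

$$
\liminf_{N\to\infty}\frac{\rho(N)}{\sqrt{\ln N}}\ge\frac1{2(1+h)^3}.
$$

Letting $h\to0$ completes the proof. ∎

### 4.3 The exponent of continuous greedy

Greedy-FP forgets a row as soon as it is deleted. Continuous greedy keeps weight at least $1-\tau$ on every row at elapsed time $\tau$. A large group of redundant rows can therefore distort its ranking until almost the end of the path.

**Theorem 3 (Polynomial ratio of continuous greedy).** *On one-mode instances with at most $N$ unit-norm rows, exact-direction SR-CG satisfies*

$$
F(\text{output})\le\sqrt{F^*F(\mathcal N)}
\qquad\text{and}\qquad
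F(\text{output})\le N^{2/3}F^* .
$$

*There are such instances on which its ratio is $\Omega\bigl(N^{2/3}/(\ln N)^{5/3}\bigr)$ for all step lengths, tie-breaking rules and rounding orders. These statements hold with or without PGX, and hence also for FFW.*

*Proof.* Let $\mathcal O$ be optimal. Loads are monotone in $\boldsymbol y$, and $\boldsymbol y_{\rm end}\le\boldsymbol y_t\le\boldsymbol 1$. The choice of $\mathcal A_t$ therefore gives

$$
H(\boldsymbol y_{\rm end})
\le L+\sum_t\delta_t\sum_{i\in\mathcal A_t}\Lambda_i(\boldsymbol y_t)
\le L+\sum_{i\in\mathcal O}\Lambda_i(\boldsymbol 1)
=\langle\mathbf G(\mathcal O),\mathbf G(\mathcal N)\rangle\le\sqrt{F^*F(\mathcal N)} .
$$

Rounding and PGX do not increase the objective. Since $F^*\ge L$ and $F(\text{output})\le L^2$, the ratio is at most $\min\{N/\sqrt L,\,L\}\le N^{2/3}$.

For the lower bound, let $L$ be a large power of four and put $q=1+\lceil\log_3L\rceil$. Take an orthonormal basis $\boldsymbol e_0,\ldots,\boldsymbol e_q,\boldsymbol f_1,\ldots,\boldsymbol f_{L/2}$, so that $K=q+1+L/2\le L$. Cluster $0$ consists of $4qL^{3/2}$ copies of $\boldsymbol e_0$. For $k\in[q]$, cluster $k$ consists of $3kL$ copies of $\boldsymbol e_k$. The $L$ targets are two copies of each unit vector

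$$
L^{-1/4}\boldsymbol e_0+2L^{-1/2}\sum_{k=1}^q\boldsymbol e_k+\sqrt{1-\omega}\,\boldsymbol f_j,
\qquad \omega=L^{-1/2}+\frac{4q}L\le2L^{-1/2}.
$$

The targets show that $F^*\le2L+L^2\omega^2\le6L$.

We claim that no $\mathcal A_t$ contains a target. Suppose that this holds for all steps completed by elapsed time $\tau$. Let $m_k$ be the sum of $\delta_t\,|\mathcal A_t\cap\text{cluster }k|$ over these steps. Then $\sum_{k=0}^qm_k=\tau L$. A row $i$ of cluster $k\ge1$ has load

$$
(3kL+4)(1-\tau)+m_k-y_i, \tag{18}
$$

while each target has load at least

$$
4qL(1-\tau)+\frac4L\sum_{k=0}^qm_k=4qL(1-\tau)+4\tau. \tag{19}
$$

Let $1\le k<q$, and suppose that cluster $k+1$ was first used by a step starting at time $\tau'<\tau$. That step omitted some row of cluster $k$. Comparing the two loads in (18) gives $3L(1-\tau')\le m_k+1$, because $m_k$ can only have grown since then. Hence

$$
m_{k+1}\le L(1-\tau')\le(m_k+1)/3 .
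$$

The bound $m_{k+1}\le(m_k+1)/3$ also holds if cluster $k+1$ is unused. Since $m_1\le L$, we obtain $m_q\le\frac12+3^{1-q}L\le\frac32$.

Every row of cluster $q$ now has load at most $(3qL+6)(1-\tau)+2\tau$, which is strictly below (19). This cluster has more than $L$ rows, so the next step selects no target. The claim follows by induction.

All targets thus have $y_{{\rm end},i}=0$, and rounding leaves them removed. The Shapley value of a row in cluster $1$ is $(3L+4)/F(\mathcal N)$, while that of a target is at least $4qL/F(\mathcal N)$. Every row of cluster $1$ therefore precedes every target in the PGX order. At least $2L$ rows of cluster $1$ are removed at any time, so PGX never considers a target.

The output uses only the $q+1$ orthonormal cluster directions. Its FP is at least $L^2/(q+1)$, and its ratio is at least $L/(6(q+1))$. The instance has $\Theta(L^{3/2}\ln L)$ rows. Choosing $L=\Theta((N/\ln N)^{2/3})$ proves the lower bound. ∎

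Exact directions satisfy the accuracy condition in the guarantee of [4] for every $\tau_0\le1$. Hence no analysis based only on that condition and on the step rule can give a smaller exponent. We do not analyze the particular inexact directions that an implementation may accept when $\tau_0<1$.

## 5 Tensor designs and complexity

When the modal cardinalities are free, Greedy-FP can allocate the budget badly. Its tendency to exhaust one mode at a time was noted in [2], and early commitment motivates [4]. For example, take $K_1=K_2=1$, unit rows, $(N_1,N_2)=(2n+1,2n)$, $(\kappa_1,\kappa_2)=(1,n)$ and $L=2n+1$. Greedy-FP deletes from the smaller mode while it can and ends with cardinalities $(n+1,n)$. The allocation $(1,2n)$ is better by a factor $(n+1)^2/4$.

This loss can be avoided without a fractional path, because Theorem 1 holds for all budgets along a single deletion sequence.

**Algorithm 1 (Greedy deletion with deferred allocation).**

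1. In each mode $r$, run Greedy-FP down to $\kappa_r$ rows. Record the retained set $\mathcal S_r(\ell)$ of each size $\ell$ and its FP.
2. Choose $\ell_1,\ldots,\ell_R$ minimizing $\prod_rF_r(\mathcal S_r(\ell_r))$, subject to $\sum_r\ell_r=L$ and $\kappa_r\le\ell_r\le N_r$.
3. Return $(\mathcal S_1(\ell_1),\ldots,\mathcal S_R(\ell_R))$.

Step 1 takes $O(\sum_rN_r^2K_r)$ arithmetic operations, as Greedy-FP does. Step 2 takes $O(RL^2)$ operations by dynamic programming over the number of modes processed and the budget used. A dynamic program of the same kind evaluates the energy-aware lower bound in [4].

**Theorem 4 (Tensor ratios).** *For unit-norm rows, Algorithm 1 solves (1) within the factor*

$$
\prod_{r=1}^R\Bigl(\sqrt{\Gamma_{N_r}}+4\sqrt{K_r/\kappa_r}\Bigr)^2 .
$$

*For fixed $R$ and at most $N$ rows per mode, its worst-case ratio is*

$$
\rho(N)^R=(2^{-R}+o(1))(\ln N)^{R/2}.
$$

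*When the cardinalities are prescribed by $L=\sum_r\kappa_r$, Greedy-FP has this same worst-case ratio, whereas exact-direction SR-CG has worst-case ratio $N^{2R/3-o(1)}$.*

*Proof.* The cardinalities of an optimal design are feasible in Step 2. At those cardinalities, apply (11), or the definition of $\rho(N)$, in every mode. Multiplying the modal bounds gives both upper bounds for Algorithm 1.

Now let $L=\sum_r\kappa_r$. The other modes multiply all marginals within mode $r$ by one positive number. Hence the deletions of Greedy-FP within each mode form a one-mode greedy run. Taking $R$ copies of a one-mode instance gives the lower bound $\rho(N)^R$ for both algorithms.

For the same reason, each exact direction of SR-CG retains $\kappa_r$ rows of smallest load in mode $r$. The multilinear extension is the product of the modal extensions, so the upper bounds on $H(\boldsymbol y_{\rm end})$ multiply. In each mode, $H(\boldsymbol y_{\rm end})\le\kappa_r+\kappa_r^2$ as well, and the argument of Theorem 3 gives ratio $O(N^{2R/3})$.

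For the lower bound, take $R$ copies of the instance in Theorem 3, with modal budget $\ell$ and $L=R\ell$. No target enters the path or the rounded design. By the tensor Shapley formula of [4], the Shapley value is the same increasing affine function of $\sum_jw_{ij}$ in all of these identical modes. At least $2R\ell=2L$ removed rows from the first clusters therefore precede every target in the PGX order. No target is retained, and the modal lower bounds multiply. ∎

## 6 Conclusion

Measured by retained FP on unit-norm rows, greedy deletion has worst-case ratio $(\frac12+o(1))\sqrt{\ln N}$ in one mode. Exact-direction continuous greedy has ratio $N^{2/3-o(1)}$, the same exponent as a ranking computed once. Reduction guarantees do not detect this separation. The tendency of Greedy-FP to commit the cross-mode budget too early is a separate weakness, and choosing the allocation after the modal deletions removes it. These results concern the worst-case FP of specific algorithms. They do not assert computational hardness or a bound on reconstruction error.

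## References

[1] J. Ranieri, A. Chebira, and M. Vetterli, "Near-optimal sensor placement for linear inverse problems," *IEEE Trans. Signal Process.*, 2014. arXiv:1305.6292.

[2] G. Ortiz-Jiménez, M. Coutino, S. P. Chepuri, and G. Leus, "Sparse sampling for inverse problems with tensors," *IEEE Trans. Signal Process.*, 2019. arXiv:1806.10976.

[3] H. Li, D. Liang, Z. Zhou, and Z. Xie, "Fast sampling for linear inverse problems of vectors and tensors using multilinear extensions," arXiv:2312.01574.

[4] H. Li, J. Xu, and Z. Xie, "Spectral-residual continuous greedy for tensor sampling," arXiv:2609.14346, 2026.

[5] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[6] V. P. Il'ev, "An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function," *Discrete Appl. Math.*, 2001.

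[7] O. Karaca, D. Tihanyi, and M. Kamgarpour, "Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid," *Oper. Res. Lett.*, 2021.

[8] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric $k$-median problem," *Inform. Process. Lett.*, 2006. arXiv:cs/0504104.

[9] Y. Asahiro, K. Iwama, H. Tamaki, and T. Tokuyama, "Greedily finding a dense subgraph," *J. Algorithms*, 2000.

[10] A. Berman and N. Shaked-Monderer, *Completely Positive Matrices*, World Scientific, 2003.
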